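# How Many Folds Are Needed to Tune an $l_1$-Penalized Treatment Rule by Its Value?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian and Murphy proved a performance guarantee for individualized treatment rules estimated by $l_1$-penalized least squares with a prescribed tuning parameter. In practice the parameter maximizes a $K$-fold cross-validated Value, and the rule is refitted on all $n$ patients. We study when the guarantee survives this step, for two treatments, equal folds, and a linear model whose intercept and main treatment effect are unpenalized.

It fails for every fixed $K$. In a correct model with four covariates, if the candidate parameters meet a fixed interval, the refitted rule loses a fixed amount of Value with probability at least $e^{-CK}$ whenever the folds are large, however ties are broken. With more irrelevant covariates and a continuous search over the range allowed by Qian and Murphy, the probability can be arbitrarily close to one. With inverse probability weighting and a continuous search, folds of any fixed size fail as well.

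Conversely, for each fixed distribution with bounded covariates and nondegenerate light-tailed errors that satisfies the conditions of Qian and Murphy, we prove an oracle inequality in which refitting costs a constant factor and a term $e^{-cK}$. Hence inverse probability weighted cross-validation over the whole path is consistent in all such correct models if and only if $K\to\infty$ and $n/K\to\infty$. Order $\log n$ folds are necessary to guarantee a polynomial rate. They suffice for the rate of Qian and Murphy under a margin condition without ties.

## 1. Introduction

A treatment that helps most patients may harm some, and data from a randomized trial can be used to decide who should receive it. An individualized treatment rule (ITR) makes this decision from pretreatment variables. Its Value is the mean response obtained when it is followed. Qian and Murphy [13] estimate an ITR by $l_1$-penalized least squares ($l_1$-PLS). For a correct model, a margin exponent $\alpha$ and a tuning parameter of order $\sqrt{\log n/n}$, they show that the expected reduction in Value is
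$$O\big((\log n/n)^{(1+\alpha)/(2+\alpha)}\big).\tag{1.1}$$

Their numerical work uses a different tuning parameter. Since small prediction error and high Value are different goals, they maximize a ten-fold cross-validated estimate of the Value. Sections S.1 and S.3 of their supplement report that this protects against overfitting. We ask how far (1.1) can be extended to this procedure.

Existing theory does not settle the question. The oracle inequalities of van der Vaart, Dudoit and van der Laan [14], and those of Luedtke and van der Laan [9] for treatment rules, concern the rules fitted on the training samples. Maillard, Arlot and Lerasle [10] treat majority votes of such rules. Lecué and Mitchell [8] cover refitting under a stability assumption and show by example that some assumption is needed. Guarantees for the refitted lasso [3, 5] use squared error, which is continuous in the coefficients. The Value is not.

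On the negative side, Arlot [2] shows that a fixed number of folds loses a constant factor in histogram regression. Nachum, Urbanke and Weinberger [12] use the instability of the majority rule to obtain lower bounds for risk estimation. Jain, Braun and Imaizumi [6, Proposition G.2] show that ten-fold selection of a stopping time can leave a nonvanishing excess prediction risk after refitting, when the dimension is proportional to the sample size.

We show that tuning by Value can be inconsistent under a single fixed distribution, with a correct model of fixed dimension. In our examples, every deterministic tuning sequence tending to zero gives an exactly optimal rule with probability tending to one. Both ten-fold and leave-one-out cross-validation can fail. We then prove a guarantee for intermediate numbers of folds, which matches the exponential dependence on $K$ in the lower bound. To our knowledge, neither the inconsistency nor a guarantee for this refitted rule was known.

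Section 2 defines the procedure, Section 3 gives the lower bounds, and Section 4 gives the guarantee. Section 5 discusses their scope. Proofs are in the Appendix.

## 2. The $l_1$-PLS rule and its tuning

We observe $n$ independent copies of $(X,A,R)\sim P$. Here $X$ is a row vector of pretreatment variables, $A\in\{-1,1\}$ is assigned with known probabilities $p(a|X)$, and larger responses $R$ are better. Put
$$Q_0(X,A)=E(R|X,A),\qquad f_0(x)=\tfrac12[Q_0(x,1)-Q_0(x,-1)].$$
The Value of a rule $d$ is $V(d)=EQ_0(X,d(X))$. It is maximized by $d_0=\operatorname{sgn}f_0$, where $\operatorname{sgn}0=1$. The reduction in Value is
$$\Delta(d)=V(d_0)-V(d)=2E\big[|f_0(X)|1_{d(X)\ne d_0(X)}\big].$$

We use the $J$ basis functions $\Phi=(1,X,A,XA)$. The *contrast* of $\theta\in\mathbb R^J$ is $f_\theta(x)=\frac12[\Phi(x,1)-\Phi(x,-1)]\theta$. As in the first modification in Section S.2 of [13], the coefficients of $1$ and $A$ are unpenalized:
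$$\hat\theta_\lambda\in\arg\min_\theta\Big\{E_n(R-\Phi\theta)^2+\lambda\sum_{\phi_j\notin\{1,A\}}\hat\sigma_j|\theta_j|\Big\},\qquad\hat\sigma_j=(E_n\phi_j^2)^{1/2}.\tag{2.1}$$
The estimated ITR $\hat d_\lambda$ is the sign of the contrast of $\hat\theta_\lambda$.

Split the data into $K\ge2$ folds of size $m=n/K$, and let $E_k$ be the average over fold $k$. Let $\hat d^{(-k)}_\lambda$ be the rule computed without that fold. The Value is estimated by inverse probability weighting (IPW) or by its ratio form,
$$\hat V_k(d)=E_k\Big[\frac{R1_{A=d(X)}}{p(A|X)}\Big]\qquad\text{or}\qquad\hat V_k(d)=\frac{E_k[R1_{A=d(X)}/p(A|X)]}{E_k[1_{A=d(X)}/p(A|X)]},\tag{2.2}$$
with $0/0=0$. For a nonrandom candidate set $\Lambda\subset[0,\infty)$, define
$$\mathrm{CV}(\lambda)=\frac1K\sum_{k=1}^K\hat V_k(\hat d^{(-k)}_\lambda),\qquad\hat\Lambda=\arg\max_{\lambda\in\Lambda}\mathrm{CV}(\lambda).$$
The maximum is attained because CV takes finitely many values. The procedure returns $\hat d_{\hat\lambda}$ for a measurable choice $\hat\lambda\in\hat\Lambda$. Our theorems hold for every such choice.

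Let $\mathcal P$ be the set of distributions, of any finite dimension, such that:

1. $p(a|x)\ge1/S$ for some $S$, $X$ is bounded with nonsingular covariance matrix, and $Q_0$ is bounded;
2. the error $\varepsilon=R-Q_0(X,A)$ is independent of $(X,A)$, has positive variance, and satisfies $Ee^{t|\varepsilon|}<\infty$ for some $t>0$.

Apart from positivity of the variance, these are the regularity conditions of [13, Theorem 4.1] for this basis. Let $\theta^*$ minimize $E(R-\Phi\theta)^2$, and let $\mathcal P_0\subset\mathcal P$ consist of the correct models, in which $Q_0=\Phi\theta^*$. Probability and expectation over the sample are written $\mathbf P$ and $\mathbf E$.

## 3. The refitting problem

In this section, we construct trials in which every maximizer of the cross-validated Value gives a poor rule.

### 3.1. Too few folds

**Theorem 3.1.** *There are a finitely supported $P\in\mathcal P_0$, with four covariates and $p(a|x)=1/2$, and positive constants $c_0,C,m_0$ with the following property. For either estimator in (2.2), all $K\ge2$, all $m\ge m_0$ and every $\Lambda$ that meets $[5,6]$,*
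$$\mathbf P\big(\Delta(\hat d_\lambda)\ge c_0\text{ for all }\lambda\in\hat\Lambda\big)\ge e^{-CK}.$$

Adding irrelevant covariates makes the failure almost certain, with no deterioration in sparsity, conditioning or margin.

**Theorem 3.2.** *There is an absolute constant $c_0>0$ such that, for every $K\ge2$ and $\delta>0$, some $P\in\mathcal P_0$ has the following properties.*

(a) *$p(a|x)=1/2$, $|\varepsilon|=1$ and $\|\theta^*\|_0\le5$. All basis functions satisfy $E\phi_j^2=1$ and $|\phi_j|\le12$, and the smallest eigenvalue of $E\Phi^T\Phi$ is at least $1/4$. Almost surely, $f_0(X)=0$ or $|f_0(X)|\ge1$.*

(b) *If $\Lambda=[\underline\lambda_n,\infty)$ with $\underline\lambda_n\le1$ and $\sqrt n\,\underline\lambda_n\to\infty$, then for either estimator in (2.2),*
$$\liminf_{m\to\infty}\mathbf P\big(\Delta(\hat d_\lambda)\ge c_0\text{ for all }\lambda\in\hat\Lambda\big)\ge1-\delta.$$

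**Remarks.**

(1) Theorem 3.1 applies to finite grids. Rescaling $R$ rescales the interval $[5,6]$, so any fixed grid containing a positive number fails for some $P$. Theorem 3.2 covers the range $\lambda\ge k\sqrt{\log(Jn)/n}$ prescribed in [13].

(2) The moments of the full sample are the averages of those of the training samples. If the set of moments leading to the correct treatment for a patient were convex, agreement of all $K$ training rules would certify the refitted rule. The penalty destroys this convexity when an irrelevant variable is about to enter the model. In our examples this happens on a whole interval of $\lambda$, because the irrepresentable condition of Zhao and Yu [16] holds with equality. Patients with no treatment effect supply the noise that draws $\hat\lambda$ into that interval.

(3) In Theorem 3.2, the largest spurious correlation in a training sample exceeds that in the full sample by a factor close to $\sqrt{K/(K-1)}$. This opens a range of $\lambda$ in which every training rule is optimal and the refitted rule is not.

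### 3.2. Folds that are too small

Leave-one-out cross-validation does not repair the problem, even in a $2\times2$ table.

**Theorem 3.3.** *Fix $m\ge1$. Let $X$, $A$ and $U$ be independent, with $X$ uniform on $\{-1,1\}$, $P(A=1)=1/3$ and $U$ uniform on $[-1,1]$. There are $\mu,\sigma>0$ such that, for*
$$R=-\mu X+(1-2X)A+\sigma U,$$
*the IPW estimator and any candidate sets $\Lambda\supset[1,2]$,*
$$\lim_{K\to\infty}\mathbf P\big(\Delta(\hat d_\lambda)=1\text{ for all }\lambda\in\hat\Lambda\big)=1.$$

Here the selected rule gives the inferior treatment to half of the population. Within $O(1/n)$ of the tuning parameter at which the recommendation changes, deleting a patient can change that patient's own recommendation. The maximization exploits this to reduce the weight of patients with poor prognosis. We use IPW because, for bounded $m$, the ratio estimator has a zero denominator with probability bounded away from zero.

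## 4. Performance guarantee for the refitted rule

In this section, we show that these are the only obstacles to consistency under a fixed distribution. For rates we use the margin condition
$$P(|f_0(X)|\le t)\le C_1t^\alpha\quad\text{for all }t>0.\tag{4.1}$$
It always holds with $\alpha=0$. For $\alpha>0$ it is the condition of [13] together with the absence of ties, $P(f_0(X)=0)=0$.

**Theorem 4.1.** *Suppose $P\in\mathcal P$ satisfies (4.1). There are $c,C>0$, depending only on $P$, $\alpha$ and $C_1$, such that for either estimator in (2.2), all $K\ge2$, all $m\ge1$ and every nonempty $\Lambda$,*
$$\mathbf E\Delta(\hat d_{\hat\lambda})\le C\Big[\inf_{\lambda\in\Lambda}\mathbf E\Delta(\hat d^{(-1)}_\lambda)+\Big(\frac Kn\Big)^{\frac{1+\alpha}{2+\alpha}}+e^{-cK}\Big].\tag{4.2}$$
*Moreover, with $\underline\lambda=\inf\Lambda$,*
$$\mathbf E\Delta(\hat d_{\hat\lambda})\le C\Big[E(f_{\theta^*}-f_0)^2+\underline\lambda^2+\frac Kn\Big]^{\frac{1+\alpha}{2+\alpha}}+Ce^{-cK}.\tag{4.3}$$

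**Remarks.**

(1) The model need not be correct, and no stability of the rule or of its Value is assumed. The proof shows that a positive fraction of the training contrasts lie above the refitted contrast, simultaneously for all $x$ and $\lambda$, and another positive fraction lie below it. Every mistake of the refitted rule is therefore shared by many training rules.

(2) By Theorem 3.1, the term $e^{-cK}$ cannot be replaced by a function of $K$ that decays faster than every exponential.

**Corollary 4.1.** *Let $n=Km\to\infty$, and let $\Lambda=[\underline\lambda_n,\infty)$ with $0\le\underline\lambda_n=O(\sqrt{\log n/n})$.*

(a) *For the IPW estimator, $\mathbf E\Delta(\hat d_{\hat\lambda})\to0$ for every $P\in\mathcal P_0$ if and only if $K\to\infty$ and $n/K\to\infty$.*

(b) *For either estimator and every $P\in\mathcal P_0$ satisfying (4.1), there is a constant $C_P$ such that the rate (1.1) holds whenever $C_P\log n\le K=O(\log n)$.*

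(c) *For either estimator and the distribution in Theorem 3.1, a rate $O(n^{-\gamma})$ with $\gamma>0$ requires $\liminf K/\log n>0$.*

## 5. Discussion

The guarantee (1.1) does not extend to ten-fold tuning by Value. In fixed dimension, under (4.1), it does extend once the number of folds is a large multiple of $\log n$. For fixed $K$, one can instead take the majority vote of the training rules at $\hat\lambda$, in the spirit of [10]. Its reduction in Value is at most twice their average, which is controlled by (A.8) below.

The examples are worst cases and do not indicate how often these failures occur in real trials. Those in Section 3.1 use exact relations among the covariates, and Theorems 3.2 and 3.3 use a fine search over $\lambda$. The constants in Theorem 4.1 depend on the distribution, including its dimension, and we do not claim that the power of $K/n$ is sharp. How many folds suffice when $J$ grows with $n$ remains open.

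## Appendix

### A.1. The solution path

Throughout the Appendix, we index fits by $\ell=\lambda/2$ and write $|\cdot|$ for the Euclidean norm. The estimator depends on the data only through the empirical version of $H=(G,h)=(E\Phi^T\Phi,E\Phi^TR)$. Let $H_n$, $H_k$ and $H^{(-k)}$ be the versions for the full sample, fold $k$ and its complement.

For a pair $H'=(G',h')$ with $G'$ positive definite, put
$$\theta_\ell(H')=\arg\min_\theta\{\theta^TG'\theta-2h'^T\theta+2\ell\|D'\theta\|_1\}.$$
Here $D'$ is diagonal, with entries $(G'_{jj})^{1/2}$ in the penalized coordinates and zero in the others. The minimizer is characterized by the first order condition
$$h'-G'\theta=\ell D's,\qquad s\in\partial\|\theta\|_1.\tag{A.1}$$
We call the entries of the left side the *residual correlations*. Let $u$ be the unit vector for the coefficient of $A$, so that $f_u\equiv1$. Let $f_\ell$ be the contrast of $\theta_\ell(H)$ for $\ell>0$. In a correct model this notation is also valid at $\ell=0$.

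**Lemma A.1.** *Let $P\in\mathcal P$.*

(a) *There are a ball $\mathcal N$ centered at $H$ and a constant $L$ such that*
$$|\theta_{\ell'}(H')-\theta_{\ell''}(H'')|\le L(|H'-H''|+|\ell'-\ell''|)$$
*for all $H',H''\in\mathcal N$ and $\ell',\ell''\ge0$.*

(b) *If $G'$ is positive definite, then $\theta_\ell(G',h'+tG'u)=\theta_\ell(G',h')+tu$ for all real $t$.*

(c) *If $G'$ is positive definite, then $[0,\infty)$ is covered by at most $3^J$ closed intervals on which $\ell\mapsto\theta_\ell(H')$ is affine.*

### A.2. Proofs of Theorems 3.1 and 3.2

Both proofs use the following family of trials. Fix $M\ge1$ and finitely many *special types* $z\in[-12,12]^4$ with $|z_1|\ge4$, whose probabilities sum to $\pi_0$. Each patient has a vector $(Z,Y)\in\mathbb R^4\times\mathbb R^M$. For special type $z$, it equals $(z,0)$. The other patients are *ordinary*, and for them
$$Z=\bar z+\Sigma_0^{1/2}\zeta,\qquad Y=(1-\pi_0)^{-1/2}\zeta',$$
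where all coordinates of $\zeta$ and $\zeta'$ are independent random signs.

Choose $\bar z$ and $\Sigma_0$ so that $(Z,Y)$ has mean zero and identity covariance. As $\pi_0\to0$, they tend to $0$ and $I$, uniformly in the choice of special types. We can therefore fix an absolute constant $\pi_0>0$ such that $|Z_j|,|Y_j|\le1.1$ for ordinary patients.

Let $A$ and $\varepsilon$ be further independent random signs, and set
$$X=(Z_1,Z_2,Z_3,W_1,\dots,W_M),\qquad W_j=\tfrac12(Z_1+Z_2+Z_4+Y_j),$$
$$f_0=12+5Z_1+4Z_2+Z_3,\qquad R=-E|f_0|+Af_0+\varepsilon.$$
Then $V(d_0)=0$, all basis functions have second moment one, and $Gu=u$. If $\Gamma=\sum_j\gamma_j$, then
$$E\Big(\sum_{i\le3}v_iZ_i+\sum_j\gamma_jW_j\Big)^2=\sum_{i\le2}\Big(v_i+\frac\Gamma2\Big)^2+v_3^2+\frac{\Gamma^2+|\gamma|^2}4\ge\frac{|v|^2+|\gamma|^2}4,$$
because $v_i^2\le2(v_i+\Gamma/2)^2+\Gamma^2/2$. Thus $G\succeq I/4$.

The population path has intercept $-E|f_0|$, no main effects of $X$, and contrast
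$$f_\ell=12+(5-\ell)_+Z_1+(4-\ell)_+Z_2+(1-\ell)_+Z_3.\tag{A.2}$$
Indeed, the residual correlations of $AZ_1,AZ_2,AZ_3$ are $\ell\wedge5,\ \ell\wedge4,\ \ell\wedge1$. That of $AW_j$ is $(\ell\wedge5+\ell\wedge4)/2\le\ell$, with equality for $\ell\le4$. The others vanish, so (A.1) holds.

We use three facts.

**(F1)** For ordinary patients, $f_\ell\ge1$. By Lemma A.1, all fits with moments close enough to $H$ assign them treatment $1$, for every $\ell$.

**(F2)** Define the *move* $\gamma\in\mathbb R^M$ as follows: add $\gamma_j$ to the coefficient of $AW_j$, and subtract $\Gamma/2$ from those of $AZ_1$ and $AZ_2$. It adds $(\Gamma Z_4+\sum_j\gamma_jY_j)/2$ to the contrast, which is $\Gamma z_4/2$ at special type $z$. Under $G$, it lowers the residual correlation of $AW_j$ by $(\Gamma+\gamma_j)/4$ and changes no others.

**(F3)** Let $d$ be optimal, so that $V(d)=0$. If the empirical law of a fold is within a small total variation distance $t$ of $P$, the numerator in (2.2) is $O(t)$ and the denominator is $1+O(t)$. The two estimators of $V(d)$ then differ by $O(t^2)$.

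**Proof of Theorem 3.1.** Take $M=1$ and two special types, each with probability $\pi_0/2$:
$$g=(-12,12,-12,-1),\qquad o=(-4,0,8,0).$$
By (A.2), $f_0(g)=-12$, $f_\ell(g)=0$ on $[1,4]$, and $f_\ell(g)\ge0$ for all $\ell\ge1$. Also $f_\ell(o)=-4\ell$ on $[0,1]$ and $f_\ell(o)=4(\ell-2)$ on $[1,5]$. Thus treatment $1$ harms type $g$ and has no effect on type $o$.

*Step 1: perturbed paths.* Let $e(a,b)$ have entries $a$ and $b$ in the coordinates of $A$ and $AW_1$, and zero elsewhere. By Lemma A.1(b), the contrast of $\theta_\ell(G,h+e(a,0))$ is $f_\ell+a$ for every $\ell$.

For $|b|\le1/4$ and $\ell\le3$, the solution $\theta_\ell(G,h+e(a,b))$ is obtained from $\theta_\ell(H)+au$ by the move
$$\gamma=2b_+-2(-b-2\ell)_+.$$
To check this, note that the coefficients of $AZ_1$ and $AZ_2$ stay positive. By (F2), the residual correlation of $AW_1$ is $\ell+b-\gamma/2$. It lies in $[-\ell,\ell]$ and equals $\ell\operatorname{sgn}\gamma$ when $\gamma\ne0$. Hence the perturbed contrast is
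$$f_\ell(o)+a\ \text{ at }o\quad(\ell\le3),\qquad\qquad a-b_+\ \text{ at }g\quad(1\le\ell\le3).\tag{A.3}$$

*Step 2: an event of probability at least $e^{-CK}$.* The functions $1,Z_1,Z_2,Z_3,W_1,1_o$ are linearly independent, because the first five are so on ordinary patients. There is therefore a function $w(X)$, depending linearly on $(a,b,t)$, with
$$Ew=a,\quad E[wZ_i]=0\ \ (i\le3),\quad E[wW_1]=b,\quad E[w1_o]=t.$$
The signed measure $\nu(a,b,t)=A\varepsilon w\,dP$ has total mass zero. Adding it to $P$ leaves $G$ unchanged, adds $e(a,b)$ to $h$, and adds $t$ to $E[1_oAR]=0$.

Choose $t_1,\dots,t_K\in\{-2,-1,1\}$ with sum zero, which is possible for every $K\ge2$. For a constant $T$ fixed below, put
$$\nu_k^*=T\nu(1/K-2t_k,\,-4t_k,\,1),\qquad\nu_k=\sqrt m(P_k-P),$$
where $P_k$ is the empirical law of fold $k$. Define
$$\Omega=\Big\{\Big\|\sum_{j\le k}(\nu_j-\nu_j^*)\Big\|_1<1\text{ for }k=1,\dots,K\Big\}.$$

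Given the first $k-1$ requirements, the $k$th asks $\nu_k$ to fall in a unit ball whose center lies in a bounded set depending only on $T$. The multinomial limit law of $\nu_k$ has full support among measures of mass zero on the support of $P$. Cover the bounded set by finitely many balls of radius $1/2$ and apply the central limit theorem to each. The conditional probability is then at least some $c(T)>0$ for all $m\ge m_0(T)$. Thus $\mathbf P(\Omega)\ge c(T)^K$.

*Step 3: the fitted rules.* Put $\omega_0=1/(K\sqrt m)$ and $\omega=1/((K-1)\sqrt m)$. On $\Omega$,
$$H_n=H+\omega_0T(0,e(1,0))+O(\omega_0),\qquad H^{(-k)}=H+\omega T(0,e(a_k,b_k))+O(\omega),$$
where $a_k=1-1/K+2t_k$ and $b_k=4t_k$. The implied constants do not depend on $T$, $K$ or $m$. For $m\ge m_0(T)$, Lemma A.1 shows that the remainders change the contrasts by at most $C_2\omega_0$ and $C_2\omega$, with $C_2$ independent of $T$.

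Fix $T>\max(C_2,\,2\|R\|_\infty+1)$ and enlarge $m_0$ as needed. We have $a_k-(b_k)_+\le-1$ for all $k$, and $a_k\le-1$ if $t_k<0$. Step 1 now gives:

(i) for every $\ell\ge1$, the refitted rule assigns $1$ to $g$;

(ii) for $\ell\in[5/2,3]$, every training rule equals the rule $d^\dagger$ that assigns $-1$ to $g$ and $1$ to all other patients;

(iii) for $\ell\le1$, every training rule with $t_k<0$ assigns $-1$ to $o$.

*Step 4: the maximizers.* By (F1), only four rules can occur. On $\Omega$ we have $\|\nu_k-\nu_k^*\|_1\le2$. The two rules that assign $1$ to $g$ have estimated Value $-12\pi_0+O(m^{-1/2})$, and the other two have estimated Value $O(m^{-1/2})$. Changing the treatment of $o$ from $-1$ to $1$ raises the IPW estimate by
$$2E_k[1_oAR]\ge2m^{-1/2}(T-2\|R\|_\infty)\ge2m^{-1/2}.$$
By (F3), for either estimator and $m\ge m_0$, $d^\dagger$ is the unique best of the four rules in every fold.

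By (ii), at any maximizer of CV all training rules equal $d^\dagger$. By (iii), every maximizer has $\ell>1$. By (i), its refitted rule has $\Delta=12\pi_0$. □

**Proof of Theorem 3.2.** Choose $N$ so that a centered Gaussian random walk stays nonpositive for $N$ steps with probability less than $\delta/3$. Put $\tau=\sqrt{K/(K-1)}$ and choose $1/\tau<\kappa_1<\dots<\kappa_N<1$. Use the special types
$$g=(-4,0,0,-8),\qquad o_i=(-4,0,8,-8\kappa_i),\quad i=1,\dots,N,$$
with probabilities $\pi_0/2$ for $g$ and $\pi_0/(2N)$ for each $o_i$. Set $\kappa=1$ for $g$. Then $f_0(g)=-8$, $f_0(o_i)=0$, and $f_\ell=4(\ell-2)$ at all special types for $\ell\in[1,5]$. Part (a) holds for every $M$. We choose $M$ below.

*Step 1: expansion near $\ell=2$.* We use a local expansion of the kind studied by Knight and Fu [7]. Let $I$ be the full sample or a training sample, of size $n_I$. Put $r=R-\Phi\theta_2(H)=\varepsilon+A(2Z_1+2Z_2+Z_3)$ and
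$$\xi(\phi)=\begin{cases}E_I\phi r,&\phi\in\{1,A\},\\ E_I\phi r-2(E_I\phi^2)^{1/2},&\phi\in\{AZ_1,AZ_2,AW_1,\dots,AW_M\}.\end{cases}$$
These are $O_p(n^{-1/2})$. Define $y_j=4\xi(AW_j)-2\xi(AZ_1)-2\xi(AZ_2)$, and let $\Gamma_I\ge0$ be the unique solution of
$$\Gamma=\sum_{j=1}^M(y_j-\Gamma)_+.\tag{A.4}$$

Form $\tilde\theta$ from $\theta_\ell(H)$ by adding $\xi(\phi)$ to the coefficients of $\phi=1,A,AZ_1,AZ_2$, and then making the move $\gamma_j=(y_j-\Gamma_I)_+$. Uniformly for $\sqrt n|\ell-2|$ bounded, and up to $O_p(1/n)$, the empirical residual correlations of $\tilde\theta$ are:

- $0$ for $1$ and $A$;
- $\ell(E_I\phi^2)^{1/2}$ for $\phi=AZ_1,AZ_2$;
- $\ell(E_I\phi^2)^{1/2}+(y_j-\Gamma_I-\gamma_j)/4$ for $\phi=AW_j$.

The last correction is nonpositive, tends to zero, and vanishes if $\gamma_j>0$. All remaining residual correlations tend to $0$ or $1$, strictly inside $(-2,2)$. Thus $\tilde\theta$ satisfies (A.1) after a change of $O_p(1/n)$ in the empirical $h$. By Lemma A.1 and (F2), the fitted contrast at a special type with parameter $\kappa$ is
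$$4(\ell-2-\kappa\Gamma_I)+\xi(A)-4\xi(AZ_1)+O_p(1/n).\tag{A.5}$$

*Step 2: the size of $\Gamma_I$.* For the penalized $\phi$ above, $\xi(\phi)=E_I[\phi r-1-\phi^2]+O_p(1/n)$. With $\bar W=(Z_1+Z_2+Z_4)/2$,
$$AW_jr-1-W_j^2=\big[A\bar Wr-1-\bar W^2-Y_j^2/4\big]+Y_j(Ar/2-\bar W).$$
The bracket is the same for all $j$. The last terms are centered and uncorrelated, with a common positive variance that does not depend on $M$.

Hence $(\sqrt{n_I}\,y_j)_j$ converges in law to $(B_0+\varsigma B_j)_j$, where $B_1,\dots,B_M$ are independent standard normal variables. Neither $\varsigma>0$ nor the law of $B_0$ depends on $M$. The solution of (A.4) is continuous and positively homogeneous in $y$, so $\sqrt{n_I}\,\Gamma_I$ converges in law to the corresponding solution $\Gamma^{(M)}$.

Put $a_M=\varsigma\sqrt{2\log M}$, fix $0<t<1$, and let $M\to\infty$. With probability tending to one, the right side of the limiting equation vanishes at $\Gamma=(1+t)a_M$, and at $\Gamma=(1-t)a_M$ it is at least
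$$\tfrac14ta_M\,\#\{j\ge1:\varsigma B_j>(1-t/2)a_M\}.$$
This count tends to infinity in probability. Therefore $\Gamma^{(M)}/a_M\to1$ in probability.

*Step 3: the fitted rules.* Let $\eta>0$ be less than half the smallest gap in
$$1<\kappa_1\tau<\dots<\kappa_N\tau<\tau.$$
Write $\ell=2+sa_M/\sqrt n$ and $\tau_I=\sqrt{n/n_I}\in\{1,\tau\}$. Consider the following statement, for all $K+1$ samples $I$ and all special types:
$$\text{type }\kappa\text{ is assigned }-1\text{ if }s<\kappa\tau_I-\eta,\quad\text{and }1\text{ if }s>\kappa\tau_I+\eta.\tag{A.6}$$

The limit law of $\sqrt n[\xi(A)-4\xi(AZ_1)]$ does not depend on $M$. By (A.5) and Step 2, we can fix $M$ so that, for every fixed $s_0$, the probability that (A.6) fails somewhere on $|s|\le s_0$ has upper limit less than $\delta/3$.

For this $M$, the fitted contrasts are within $O_p(n^{-1/2})$ of $f_\ell$, uniformly in $\ell$. If $2\ell\in\Lambda$, $|s|>s_0$ and $n$ is large, then at special types $f_\ell$ has the sign of $s$ and
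$$|f_\ell|\ge\min(2\underline\lambda_n,\ 4s_0a_M/\sqrt n).$$
Taking $s_0$ large, we conclude that (A.6) holds throughout $\Lambda$ with probability at least $1-2\delta/3$ for all large $n$.

*Step 4: the maximizers.* Let $d^i$ assign $1$ to ordinary patients and to $o_1,\dots,o_i$, and $-1$ to the others. All of $d^0,\dots,d^N$ are optimal. Assume (A.6) and the conclusion of (F1). If the refitted rule assigns $-1$ to $g$, then $s\le1+\eta$ and all training rules equal $d^0$. For each $i$, there is also a candidate at which all training rules equal $d^i$. By (F3), its criterion minus that of $d^0$ is
$$2\sum_{j\le i}E_n[1_{o_j}AR]+O_p(1/n).$$

The variables $\sqrt nE_n[1_{o_j}AR]$ converge jointly to independent centered normal variables with a common positive variance. So one of these differences is positive with limiting probability greater than $1-\delta/3$. In that case the refitted rule at every maximizer assigns $1$ to $g$, and $\Delta=8\pi_0$. □

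### A.3. Proof of Theorem 3.3

Let $\mu\ge2$. All weights $\hat\sigma_j$ equal one. On the population path, the coefficients of $1$ and $A$ are $0$ and $1$. Those of $(X,XA)$ are
$$(-\mu+3\ell/2,\ -2+3\ell/2)\quad\text{for }\ell\le4/3,\qquad(-(\mu-2/3-\ell)_+,\ 0)\quad\text{for }\ell\ge4/3.$$
This follows from (A.1) and $EA=-1/3$. In the second range, the residual correlation of $XA$ is $\min(\ell+2/3,\mu)/3-2\in[-\ell,\ell]$. Thus $f_\ell(x)=1-x(2-3\ell/2)_+$.

The data are bounded, so $\max_k|H^{(-k)}-H_n|=O(1/n)$. All statements below hold with probability tending to one. By Lemma A.1, all $K+1$ fits assign $1$ to $x=-1$ for every $\ell$. To $x=1$ they assign $-1$ for $\ell\le1/2$, and $1$ for $\ell\ge1$.

For $\ell\in[1/2,1]$, both penalized coefficients are negative in every fit. Let $\bar R_{x,a}$ and $\hat p_{x,a}$ be the cell means and proportions. The four equations (A.1) say that the mean residual in cell $(x,a)$ is $-\ell x(1+a)/(4\hat p_{x,a})$. The fitted contrast at $x=1$ is therefore
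$$\hat f_\ell(1)=\frac{\bar R_{1,1}-\bar R_{1,-1}}2+\frac\ell{4\hat p_{1,1}}.$$

With sums over the patients in fold $k$ who have $X_i=1$, define
$$S_k=2\sum_{A_i=1}U_i-\sum_{A_i=-1}U_i,\qquad D_k=\sum\frac{A_i}{p(A_i)}.$$
We have $\hat p_{1,1}\to1/6$ and $\hat p_{1,-1}\to1/3$, and deleting a fold changes each proportion by at most $m/(n-m)$. Hence, uniformly in $k$ and $\ell\in[1/2,1]$,
$$\big|n[\hat f^{(-k)}_\ell(1)-\hat f_\ell(1)]+\tfrac32\sigma S_k\big|\le10m.$$
Put $v(\ell)=2n\hat f_\ell(1)/(3\sigma)$ and $\eta=7m/\sigma$. At $x=1$, training rule $k$ assigns $1$ if $S_k<v(\ell)-\eta$, and $-1$ if $S_k>v(\ell)+\eta$.

Define
$$\hat\psi(\ell)=-\frac1n\sum_kD_k1\{\hat d^{(-k)}_\ell(1)=1\},\qquad\psi(v)=-\frac1m\mathbf E[D_11_{S_1<v}].$$
We have $|D_k|\le3m$. Given the covariates and treatments, $S_k$ has a density bounded by $1/2$ whenever $D_k\ne0$. The Glivenko–Cantelli theorem, applied for each of the finitely many values of $D_k$, gives
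$$\sup_{1/2\le\ell\le1}|\hat\psi(\ell)-\psi(v(\ell))|\le3\eta+o_p(1)\le4\eta.$$

Let $S'$ be the contribution of $m-1$ patients to $S_1$, and let $U$ be an independent uniform variable on $[-1,1]$. By exchangeability and symmetry,
$$\psi(v)=\tfrac12\big[\mathbf P(S'+U<v)-\mathbf P(S'+2U<v)\big].$$
Given the covariates and treatments, $S'$ is zero or has a symmetric log-concave density. For such a variable, Anderson's inequality [1] says that $\mathbf P(|S'+y|\le t)$ is nonincreasing in $|y|$. Conditioning on $U$ and using symmetry gives $\psi(v)\le0$ for $v\le0$. On the other hand, the essential supremum of $S'$ is $2(m-1)$, so $\psi_0:=\psi(2m-1)>0$. This number depends only on $m$.

Choose $\sigma$ so that $4\eta\le\psi_0/4$. Every $\ell$ at which the refitted rule assigns $-1$ to $x=1$ then has $\hat\psi(\ell)\le\psi_0/4$. Since $v(1/2)\to-\infty$ and $v(1)\to\infty$, some $\ell\in[1/2,1]$ has $v(\ell)=2m-1$, and there $\hat\psi(\ell)\ge3\psi_0/4$.

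Finally, $|R+\mu|\le1+\sigma$ when $X=1$. Hence, for all $\ell$,
$$\Big|\mathrm{CV}(2\ell)-\frac1K\sum_k\hat V_k(d_0)-\mu\hat\psi(\ell)\Big|\le3(1+\sigma).$$
If $\mu>12(1+\sigma)/\psi_0$, the refitted rule at every maximizer assigns $1$ to $x=1$. Its reduction in Value is $2|f_0(1)|P(X=1)=1$. □

### A.4. Proofs of Theorem 4.1 and Corollary 4.1

Put $\bar\Delta(\ell)=K^{-1}\sum_k\Delta(\hat d^{(-k)}_\ell)$ and $\rho_m=m^{-(1+\alpha)/(2+\alpha)}$. The next two lemmas hold under the assumptions of Theorem 4.1, with constants that do not depend on $K$ or $m$.

**Lemma A.2.** *There are $c,C,m_0>0$ such that, for $m\ge m_0$, with probability at least $1-Ce^{-cK}$,*
$$\Delta(\hat d_\ell)\le C\bar\Delta(\ell)\quad\text{for all }\ell\ge0.$$

**Lemma A.3.** *For each $k$ there are random variables $v_k$ and $\xi_k\ge0$, with $\mathbf E\xi_k\le C\rho_m$, such that whenever $G^{(-k)}$ is nonsingular, every $d\in\{\hat d^{(-k)}_\ell:\ell\ge0\}$ satisfies*
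$$|\hat V_k(d)-v_k+\Delta(d)|\le\tfrac12\Delta(d)+\xi_k.\tag{A.7}$$

**Proof of Theorem 4.1.** Since $\Delta$ is bounded, we may assume $m\ge m_0$ by enlarging $C$. By Hoeffding's inequality, all the $G^{(-k)}$ are nonsingular outside an event of probability at most $Ce^{-cn}$. Off that event, average (A.7) over $k$ and use the definition of $\hat\lambda$. For every $\lambda\in\Lambda$,
$$\bar\Delta(\hat\lambda/2)\le3\bar\Delta(\lambda/2)+\frac4K\sum_k\xi_k.\tag{A.8}$$
Apply Lemma A.2 and take expectations to obtain (4.2).

Under (4.1), Theorem 3.1 of [13], applied to $Q=Q_0+A(f-f_0)$, states that
$$\Delta(\operatorname{sgn}f)\le C[E(f-f_0)^2]^{(1+\alpha)/(2+\alpha)}.$$
If $H^{(-1)}\in\mathcal N$, Lemma A.1 gives $|\theta_\ell(H^{(-1)})-\theta^*|\le L(|H^{(-1)}-H|+\ell)$. Also $\mathbf E|H^{(-1)}-H|^2\le C/n$, so $\mathbf P(H^{(-1)}\notin\mathcal N)\le C/n$. Jensen's inequality now bounds the infimum in (4.2) and yields (4.3). □

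**Proof of Corollary 4.1.** Part (b) and sufficiency in (a) follow from (4.3). If the condition in (a) fails, then $K$ or $m$ is constant along a subsequence, and Theorem 3.1 or Theorem 3.3 applies. For (c), Theorem 3.1 gives $c_0e^{-CK}=O(n^{-\gamma})$ when $m\ge m_0$, and otherwise $K\ge n/m_0$. □

### A.5. Proofs of Lemmas A.1–A.3

**Proof of Lemma A.1.** Choose $\mathcal N$ so that $G'\succeq\beta I$ on it, for some $\beta>0$. Comparing the objective with its value at zero gives $|\theta_\ell(H')|\le2|h'|/\beta$. The left side of (A.1) is therefore bounded on $\mathcal N$. The penalized weights are at least $\sqrt\beta$, so there is an $\bar\ell$ beyond which all penalized coefficients vanish and the path is constant. We may thus assume $\ell',\ell''\le\bar\ell$.

Subtracting the first order conditions for the two solutions $\theta'$ and $\theta''$ gives
$$G'(\theta'-\theta'')+\ell'D'(s'-s'')=h'-h''-(G'-G'')\theta''-(\ell'D'-\ell''D'')s''.$$
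Take the inner product with $\theta'-\theta''$. The left side is at least $\beta|\theta'-\theta''|^2$, by monotonicity of subgradients. Since $D'$ is Lipschitz in $G'$ on $\mathcal N$, part (a) follows.

For (b), substitute $\theta+tu$ in the shifted objective. Because $D'u=0$, the result differs from the original objective by a constant.

Part (c) is the usual piecewise linearity of the lasso [4]. For a fixed sign vector, the pairs $(\ell,\theta)$ satisfying (A.1) form a convex set. Uniqueness makes this set the graph of an affine map on an interval, which extends to the closure by continuity. There are $3^J$ sign vectors. □

**Proof of Lemma A.2.** Let $B$ bound $|(1,X)|$ and put $T=3LB+1$. Call fold $k$ *upper* if
$$|\sqrt m(H_k-H)+(0,TGu)|<1,$$
and *lower* if this holds with $-T$ in place of $T$.

Write $H_k=E_k(\Phi^T\Phi,\Phi^TQ_0)+(0,E_k\Phi^T\varepsilon)$. After centering and scaling, the two terms converge jointly to independent centered Gaussian vectors, because they are uncorrelated. The limit of $\sqrt mE_k\Phi^T\varepsilon$ has nonsingular covariance $\operatorname{var}(\varepsilon)G$. Hence every point $(0,v)$ lies in the support of the limit law of $\sqrt m(H_k-H)$. For some $c_1>0$ and all $m\ge m_0$, a fold is therefore upper with probability at least $2c_1$, and lower with probability at least $2c_1$.

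The folds are independent. By the inequalities of Hoeffding and Bernstein, the following hold together with probability at least $1-Ce^{-cK}$: there are at least $c_1K$ folds of each kind, and $|H_n-H|\le m^{-1/2}$. Work on this event, and put $\omega=1/((K-1)\sqrt m)$.

Since $H^{(-k)}=H_n-(H_k-H_n)/(K-1)$, an upper fold satisfies
$$|H^{(-k)}-(G_n,\,h_n+\omega TG_nu)|\le\omega(2+T/\sqrt m)\le3\omega.$$
Here we enlarge $m_0$ so that $T\le\sqrt{m_0}$ and both pairs lie in $\mathcal N$. By Lemma A.1(a) and (b), the fitted contrasts satisfy
$$\hat f^{(-k)}_\ell(x)\ge\hat f_\ell(x)+\omega(T-3LB)>\hat f_\ell(x)$$
for all $\ell$ and all $x$ in the support of $X$. Likewise, $\hat f^{(-k')}_\ell(x)<\hat f_\ell(x)$ for a lower fold $k'$.

At each $x$, the refitted rule thus agrees with at least one of these two training rules. Hence
$$\Delta(\hat d_\ell)\le\Delta(\hat d^{(-k)}_\ell)+\Delta(\hat d^{(-k')}_\ell).$$
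Summing over $\lceil c_1K\rceil$ disjoint pairs gives $\Delta(\hat d_\ell)\le\bar\Delta(\ell)/c_1$. □

**Proof of Lemma A.3.** Condition on the training sample, and set $\xi_k=0$ if $G^{(-k)}$ is singular. We use the standard peeling argument under a margin condition; see [11].

First consider IPW. Put $F=RAd_0(X)/p(A|X)$. Then
$$\hat V_k(d_0)-\hat V_k(d)=E_k[F1_{d\ne d_0}],\qquad E(F|X)=2|f_0|,\qquad E(F^2|X)\le C.$$
For a set $\mathcal E$ of covariate values, write $\Delta(\mathcal E)=E[F1_{\mathcal E}]$. Condition (4.1) gives $P(\mathcal E)\le C_1t^\alpha+\Delta(\mathcal E)/(2t)$. Taking $t=\rho^{1/(1+\alpha)}$ shows that $\Delta(\mathcal E)\le\rho$ implies $P(\mathcal E)\le C\rho^{\alpha/(1+\alpha)}$.

For a nested family $\mathcal C$ of sets, put
$$W(\rho)=\sup\{|(E_k-E)F1_{\mathcal E}|:\mathcal E\in\mathcal C,\ \Delta(\mathcal E)\le\rho\},$$
with $\sup\emptyset=0$. After symmetrization, and given the observations, the sums over $\mathcal C$ are partial sums of independent centered variables. Doob's inequality gives
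$$\mathbf EW(\rho)^2\le C\rho^{\alpha/(1+\alpha)}/m=C\rho_m^2(\rho/\rho_m)^{\alpha/(1+\alpha)}.$$
Using $(w-t)_+\le w^2/(4t)$, we obtain
$$\begin{aligned}\mathbf E\sup_{\mathcal E\in\mathcal C}\big(|(E_k-E)F1_{\mathcal E}|-\tfrac14\Delta(\mathcal E)\big)_+&\le\mathbf EW(\rho_m)+\sum_{j\ge1}\mathbf E\big(W(2^j\rho_m)-2^{j-3}\rho_m\big)_+\\&\le C\rho_m\sum_{j\ge0}2^{-j/(1+\alpha)}.\end{aligned}$$

Let $\mathcal E_\ell=\{\hat d^{(-k)}_\ell\ne d_0\}$. Consider an interval from Lemma A.1(c), with left endpoint $a$. On it, the recommendation for each $x$ changes at most once. So $\mathcal E_\ell\cap\mathcal E_a$ decreases with $\ell$, and $\mathcal E_\ell\setminus\mathcal E_a$ increases. Summing the last bound over at most $2\cdot3^J$ nested families proves (A.7) for IPW, with $v_k=\hat V_k(d_0)$ and with $1/4$ in place of $1/2$.

For the ratio estimator, let $N(d)$ and $D(d)$ be the IPW estimates with responses $R-V(d_0)$ and $1$. The argument above applies to $N$, and $\hat V_k(d)-V(d_0)=N(d)/D(d)$ when $D(d)>0$. Let $\zeta$ be the supremum of $\max\{|N(d)+\Delta(d)|,|D(d)-1|\}$ over linear rules. These rules form a VC class, and the envelopes have all moments. Hence $\mathbf E\zeta^q\le C_qm^{-q/2}$ for $q\ge2$ [15, Theorem 2.14.1].

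If $\zeta\le1/2$, boundedness of $\Delta$ gives
$$|\hat V_k(d)-V(d_0)-N(d)|\le2\zeta(\Delta(d)+\zeta)\le\tfrac14\Delta(d)+C\zeta^2.$$
Otherwise the left side is at most $(1+S)R^*$, where $R^*=|V(d_0)|+\max_i|R_i|$ and the maximum is over the fold. By the Cauchy–Schwarz inequality and the moment bound with $q=6$,
$$\mathbf E[R^*1_{\zeta>1/2}]\le(Cm)^{1/2}(Cm^{-3})^{1/2}\le C/m.$$
Since $1/m\le\rho_m$, (A.7) follows with $v_k=V(d_0)+N(d_0)$. □
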